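\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\tM}{\tilde M}

\title{Conversational Contextual Bandit:\\ A Short Regret Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ConUCB algorithm of Zhang, Xie, Li and Lui supplements rewards on arms with answers to occasional questions about key-terms. Its regret theorem was derived from a self-normalized inequality, Azuma's inequality, a covering argument and the elliptical potential lemma. However, the theorem is false as printed, for every admissible value of its parameter $\lambda$. We correct it and give a short, self-contained proof that uses one supermartingale and one rank-one update. If the reward noise is $\rho$-sub-Gaussian and the confidence radii are adjusted accordingly, the printed bound holds with its leading factor $\sqrt\lambda$ replaced by $\rho$. All other terms and constants are unchanged, and the key-term selection rule is arbitrary. For $\rho=\sqrt\lambda$ this is exactly the printed inequality. Two-arm examples show that the printed theorem fails at every larger noise level, and that enlarging the radii to valid ones does not by itself rescue the factor $\sqrt\lambda$.
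\end{abstract}

\section{Introduction}

A contextual bandit algorithm learns a user's preference from her reactions to the items it recommends. When rewards are linear, LinUCB does so by playing the arm with the largest upper confidence bound~\cite{li2010,abbasi}. Zhang, Xie, Li and Lui~\cite{zhang} let the agent also ask about \emph{key-terms}, such as topics shared by many items. Their algorithm, ConUCB, fits one ridge estimate to the answers and shrinks a second estimate, fitted to the rewards, towards the first. A parameter $\lambda$ sets the balance. Their main result~\cite[Theorem 4]{zhang} is an explicit high-probability regret bound.

There are two obstacles to a simple proof of this bound. The first is that it does not hold as printed. The arm-level confidence radius in~\cite{zhang} is calibrated for $\sqrt\lambda$-sub-Gaussian noise, whereas the noise is assumed to be $1$-sub-Gaussian. The algorithm can therefore abandon the best arm. We do not prove the printed statement: we refute it, and prove a version with the noise level and the radii corrected.

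The second obstacle is the key-term part of the bound, which has size $\sqrt{d+\log b(T)}$ after $b(T)$ questions in dimension $d$. The standard concentration inequality gives $\sqrt{d\log b(T)}$ instead. To obtain the smaller quantity, the proof in~\cite{zhang} combines Azuma's inequality with a net on the sphere and a union bound over questions. This is its longest step, and the resulting lemma is also false.

Our observation is that no sharper concentration is needed. Let $V_t$ be the design matrix of the played arms. The key-term error affects an arm $x$ only through $\|V_t^{-1}x\|_2$. Suitably weighted, the squares of these norms telescope against $\tr V_t^{-1}$, and their sum contains \emph{no logarithm}. The logarithm saved here pays for the one in the standard inequality. Both kinds of feedback can then be handled by the same supermartingale.

This paper makes three contributions:
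\begin{itemize}
\item We prove the corrected theorem in every dimension, with the printed constants and the printed range of $\lambda$ and $\tl$. The proof uses no Azuma inequality, no net, no union bound over questions, and no property of the key-term rule (Section~\ref{sec:analysis}).
\item We show that the printed theorem fails whenever the noise level exceeds $\sqrt\lambda$ (Section~\ref{sec:counter}).
\item We show that, in dimension two, the corrected leading term is tight for the corrected algorithm up to an absolute constant (Section~\ref{sec:counter}).
\end{itemize}
All proofs are in the Appendix.

\section{Problem Formulation}

We recall the model of~\cite{zhang}, keeping the noise level as a parameter. We write $\|x\|_M=\sqrt{x^\top Mx}$.

\subsection{Contextual Bandit}

In round $t$, every arm in a finite set has a context, which is a unit vector in $\mathbb R^d$, and some of the arms are offered. The agent plays an offered arm with context $x_t$ and observes $r_t=x_t^\top\theta_*+\epsilon_t$. Let $x_t^*$ be the context of the best offered arm. We put
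\[
B=\|\theta_*\|_2,\qquad R_t=(x_t^*-x_t)^\top\theta_*\in[0,2B],\qquad R(T)=\sum_{t=1}^TR_t .
\]

\subsection{Conversational Contextual Bandit}

Before playing, the agent may ask about key-terms. The context of a key-term is a weighted average of arm contexts, so its norm is at most one. The $i$th question has context $\tilde x_i$ and receives the answer $\tilde r_i=\tilde x_i^\top\theta_*+\tilde\epsilon_i$. Thus the key-term parameter $\tilde\theta_*$ of~\cite{zhang} is $\theta_*$, as the feedback model and the proofs there require.

Let $n_t$ be the number of questions asked in rounds $1,\dots,t$. We have $n_t\le b(t)$ for a fixed nondecreasing function with $1\le b(t)\le t$. A budget of zero is read as one, so that $\log b(t)$ is defined.

\medskip\noindent\textbf{Noise.}
A noise term $\eta$ is $\rho$-sub-Gaussian if $\mathbb E[e^{s\eta}\mid\text{past}]\le e^{s^2\rho^2/2}$ for all real $s$. The past includes the choice of the current arm or key-term. We assume that each $\epsilon_t$ is $\rho$-sub-Gaussian, where $0<\rho\le1$, and that each $\tilde\epsilon_i$ is $1$-sub-Gaussian. The setting of~\cite{zhang} is $\rho=1$. Contexts and questions may depend on the past arbitrarily.

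\section{Algorithm \& Theoretical Analysis}\label{sec:analysis}

We first describe ConUCB and its printed guarantee. We then correct the radii and bound the regret.

\subsection{ConUCB Algorithm}

Put $\mu=(1-\lambda)/\lambda$. The hypotheses of~\cite[Theorem 4]{zhang} are
\begin{equation}\label{eq:hyp}
0<\lambda\le\tfrac12,\qquad \tl\ge\frac{2\mu}{(1-\sqrt\lambda)^2},
\end{equation}
where we omit $\lambda=0$ because the bound is undefined there. They imply $\mu\ge1$ and $\tl\ge2\mu$.

\medskip\noindent\textbf{Arm selection.}
ConUCB computes
\begin{align*}
\tM_t&=\tl I+\sum_{i\le n_t}\tilde x_i\tilde x_i^\top, &
\tilde\theta_t&=\tM_t^{-1}\sum_{i\le n_t}\tilde r_i\tilde x_i,\\
V_t&=\mu I+\sum_{s<t}x_sx_s^\top, &
\theta_t&=V_t^{-1}\Big(\sum_{s<t}r_sx_s+\mu\tilde\theta_t\Big).
\end{align*}
It plays an offered arm maximizing $U_t(x)=x^\top\theta_t+C_t(x)$, where
\[
C_t(x)=\beta_t\|x\|_{V_t^{-1}}+\mu\ta_t\|V_t^{-1}x\|_{\tM_t^{-1}} .
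\]
In the notation of~\cite{zhang}, $M_t=\lambda V_t$ and $\alpha_t=\beta_t/\sqrt\lambda$. That paper chooses key-terms by a greedy rule. We allow any rule.

\medskip\noindent\textbf{The printed theorem.}
For $\sigma\in(0,1)$, define
\[
L_t=\log\Big(1+\frac t{\mu d}\Big),\qquad
A_t=\sqrt{dL_t+d\log\frac1\sigma},\qquad
D_t=d\log6+\log\frac{2b(t)}\sigma .
\]
The radii of~\cite[Lemmas 1 and 3]{zhang} are
\begin{equation}\label{eq:oldradii}
\beta_t=\sqrt\lambda\,A_t,\qquad \ta_t=\sqrt{2D_t}+2\sqrt{\tl}\,B .
\end{equation}
With these radii and $\rho=1$, Theorem 4 of~\cite{zhang} asserts that, with probability $1-\sigma$,
\begin{equation}\label{eq:printed}
R(T)\le2\Big(\sqrt\lambda\,A_T+2\sqrt\mu\,B+(1-\sqrt\lambda)\sqrt{D_T}\Big)\sqrt{TdL_T}.
\end{equation}

\medskip\noindent\textbf{Corrected radii.}
Let $g(n,\nu,\delta)=\sqrt{d\log(1+\frac n{\nu d})+2\log\frac1\delta}$ be the usual self-normalized radius. We scale the first radius to the noise, and raise each radius to the level $g$ whenever it falls short:
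\begin{equation}\label{eq:radii}
\begin{aligned}
\beta_t&=\rho\max\{A_t,\ g(t,\mu,3\sigma/4)\},\\
\ta_t&=\gamma_t+2\sqrt{\tl}\,B,\qquad \gamma_t=\max\{\sqrt{2D_t},\ g(b(t),\tl,\sigma/4)\}.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:conf}
With the radii~\eqref{eq:radii}, with probability at least $1-\sigma$,
\begin{equation}\label{eq:conf}
|x^\top(\theta_t-\theta_*)|\le C_t(x)\qquad\text{for all }t\ge1\text{ and }x\in\mathbb R^d.
\end{equation}
\end{lem}

\subsection{Regret Upper Bound of ConUCB}

The main step is deterministic. Its point is that $\ta_T$ is not multiplied by $\sqrt{L_T}$.

\begin{lem}\label{lem:pot}
For any nonnegative nondecreasing radii, \eqref{eq:conf} implies
\[
R(T)\le2\beta_T\sqrt{TdL_T}+2\ta_T\sqrt{\mu Td/\tl}+B\,dL_T .
\]
\end{lem}

Substituting the radii gives the regret theorem.

\begin{thm}\label{thm:main}
Let $d,T\ge1$, $\sigma\in(0,1)$ and $\rho\in(0,1]$, and assume~\eqref{eq:hyp}. Run ConUCB with the radii~\eqref{eq:radii} and any key-term selection rule. With probability at least $1-\sigma$,
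\[
R(T)\le2\Big(\rho A_T+2\sqrt\mu\,B+(1-\sqrt\lambda)\sqrt{D_T}\Big)\sqrt{TdL_T}.
\]
\end{thm}

For $\rho=\sqrt\lambda$ this is exactly~\eqref{eq:printed}. If also $d\ge3$, $\sigma\le\frac12$ and $b(T)\le35d\tl$, then the algorithm is exactly the printed one, because both maxima in~\eqref{eq:radii} equal their first entry. Indeed, the first maximum requires $\sigma^{d-2}\le9/16$. The second requires $4(1+b/(\tl d))^d\le36^db^2$ for $b=b(t)$. This is clear for $2\le b\le35d\tl$, and for $b<2$ the left side is at most $4e$.

For $\rho=1$, the noise level assumed in~\cite{zhang}, only the first term differs from~\eqref{eq:printed}. The order $O(d\sqrt T\log T)$ is unchanged. The claimed gain over LinUCB in the leading term is lost, and the next section shows that this loss is not an artifact of our proof.

\section{Counterexamples}\label{sec:counter}

This section explains the corrections. Theorem~\ref{thm:main} does not depend on it. Every example has a single key-term, so all selection rules coincide, including that of~\cite{zhang}.

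\medskip\noindent\textbf{The arm-level radius and the leading term.}
The proof of~\cite[Lemma 1]{zhang} applies the self-normalized inequality to $M_t$, although that inequality concerns $V_t=M_t/\lambda$. This is the source of the factor $\sqrt\lambda$ in~\eqref{eq:oldradii} and~\eqref{eq:printed}.

\begin{prop}\label{prop:counter}
Let $d=2$, with two arms and one question.
\begin{enumerate}
\item[(a)] Fix any $\lambda,\tl$ satisfying~\eqref{eq:hyp} and any $\rho\in(\sqrt\lambda,1]$. For some instance, $T$ and $\sigma$, ConUCB with the printed radii violates~\eqref{eq:printed} with probability greater than $\sigma$.
\item[(b)] Fix $\rho=1$ and $\sigma=\frac14$. For some instance, $T$ and $\lambda,\tl$ satisfying~\eqref{eq:hyp}, ConUCB with the printed radii violates~\eqref{eq:printed} with probability greater than $0.49$.
\item[(c)] Fix $\rho=1$, $\sigma$, and $\lambda,\tl$ satisfying~\eqref{eq:hyp}. For all large even $T$, there is a noiseless instance on which ConUCB with the radii~\eqref{eq:radii} has $R(T)\ge\frac14\sqrt T\log T$. On these instances the right side of~\eqref{eq:printed} is $(4\sqrt\lambda+o(1))\sqrt T\log T$.
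\end{enumerate}
\end{prop}

Part (a) shows that $\sqrt\lambda$ is the largest noise level at which the printed theorem could hold. Part (b) shows that the failure is not confined to tiny $\sigma$. By part (c), correcting the radii alone still leaves~\eqref{eq:printed} false for $\lambda<1/256$. On the same instances, the bound of Theorem~\ref{thm:main} is within a factor $16+o(1)$ of the regret.

\medskip\noindent\textbf{The key-term radius.}
Lemma 3 of~\cite{zhang} claims that $\|\tilde\theta_t-\theta_*\|_{\tM_t}\le\ta_t$ with probability $1-\sigma$, for the printed $\ta_t$. This can fail even when the questions are fixed in advance.

Take $d=6$, $\theta_*=0$, $b(t)=t$ and independent standard Gaussian answers. Let the key-term context cycle through the standard basis. At $t=6n$, the squared error has the law of $\frac n{n+\tl}\chi^2_6$. For $\sigma=12n\,6^6e^{-n/2}$, the printed radius is $\sqrt n$. Since $\mathbb P(\chi_6^2>y)\ge y^2e^{-y/2}/8$, the failure probability is at least $n^2e^{-(n+\tl)/2}/8$. This exceeds $\sigma$ for large $n$.

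\section{Related Work}

The argument draws on two lines of research.

\medskip\noindent\textbf{Conversational bandits.}
The model, the algorithm and the form of the bound are due to Zhang et al.~\cite{zhang}. The closest later statement is in Wang et al.~\cite{wang}, who quote the ConUCB guarantee in a form different from~\eqref{eq:printed}. It has self-normalized radii at both levels, no factor $\sqrt\lambda$, and an overall multiplier $2\sqrt{2TdL_{T+1}}$. So the leading term without $\sqrt\lambda$ has appeared before. Their form is what the standard LinUCB argument yields. It is weaker than Theorem~\ref{thm:main} by a factor $\sqrt2$ in the leading term, and its key-term part has size $\sqrt{d\log b(T)}$ in place of $\sqrt{d+\log b(T)}$. Liu et al.~\cite{liu} remark that ConUCB and LinUCB have bounds of the same order. Both papers go on to analyze different algorithms. We know of no earlier counterexample to~\eqref{eq:printed}, and of no other proof that retains its key-term part.

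\medskip\noindent\textbf{Linear bandits.}
The supermartingale in Lemma~\ref{lem:conf} is the method of mixtures~\cite{pena}, in the form given by Abbasi-Yadkori et al.~\cite{abbasi}. The optimism step and the determinant telescoping also follow~\cite{abbasi}. Lattimore~\cite{lattimore} shows that the continuous-time version of this concentration bound cannot be improved in general. Cella et al.~\cite{cella} analyze regularization towards a bias vector.

Carpentier et al.~\cite{carpentier} prove that potentials built on $V_t^{-p}$ with $p>1$ carry no logarithm. Zhu et al.~\cite{zhu} telescope $\tr V_t^{-p}$ through the Sherman--Morrison formula to isolate an additive start-up cost. Lemma~\ref{lem:pot} uses an elementary case of these ideas. Our contribution is to use it in place of the covering argument.

The geometrically growing contexts in Proposition~\ref{prop:counter}(c) follow the tightness example of Li et al.~\cite{li2019} for the elliptical potential lemma. Parts (a) and (b) rest on the familiar fact that too narrow a bonus can cause linear regret; see Ben Yahmed et al.~\cite{yahmed} for LinUCB.

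\section{Conclusion}

The regret theorem for ConUCB is false as printed. With corrected radii and the noise level in place of $\sqrt\lambda$, it follows from one supermartingale and one rank-one update, for every key-term rule. We have not determined whether some other choice of radii restores~\eqref{eq:printed} at unit noise. Nor have we shown that enlarging $\ta_t$ is necessary for the regret bound itself, only that the printed $\ta_t$ is not a valid confidence radius.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:conf}:}
\begin{proof}
Let $\|z_i\|_2\le1$, and let $\eta_i$ be $1$-sub-Gaussian given a past that includes $z_i$. Put $Y_n=\sum_{i\le n}\eta_iz_i$ and $G_n=\nu I+\sum_{i\le n}z_iz_i^\top$. For each $v$, the process $\exp(v^\top Y_n-\frac12\sum_{i\le n}(v^\top z_i)^2)$ is a nonnegative supermartingale starting at $1$. So is its average over $v\sim\mathcal N(0,\nu^{-1}I)$, which by completing the square equals
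\[
\det(G_n/\nu)^{-1/2}\exp\big(\tfrac12\|Y_n\|^2_{G_n^{-1}}\big).
\]
Such a process ever reaches $1/\delta$ with probability at most $\delta$ (Ville's inequality). The AM--GM inequality for the eigenvalues gives
\begin{equation}\label{eq:amgm}
\log\det(G_n/\nu)\le d\log\big(1+\tfrac n{\nu d}\big).
\end{equation}
Hence, with probability at least $1-\delta$, we have $\|Y_n\|_{G_n^{-1}}\le g(n,\nu,\delta)$ for all $n$.

Apply this to $(x_s,\epsilon_s/\rho)$ with $\delta=3\sigma/4$, and to $(\tilde x_i,\tilde\epsilon_i)$ with $\delta=\sigma/4$. With probability at least $1-\sigma$, the sums $S_t=\sum_{s<t}\epsilon_sx_s$ and $\tilde S_t=\sum_{i\le n_t}\tilde\epsilon_i\tilde x_i$ satisfy $\|S_t\|_{V_t^{-1}}\le\beta_t$ and $\|\tilde S_t\|_{\tM_t^{-1}}\le\gamma_t$ for all $t$. By the definition of the estimates,
\begin{equation}\label{eq:err}
\tilde\theta_t-\theta_*=\tM_t^{-1}(\tilde S_t-\tl\theta_*),\qquad
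\theta_t-\theta_*=V_t^{-1}S_t+\mu V_t^{-1}(\tilde\theta_t-\theta_*).
\end{equation}
The first identity gives $\|\tilde\theta_t-\theta_*\|_{\tM_t}\le\gamma_t+\sqrt{\tl}B\le\ta_t$. Cauchy--Schwarz, applied to each term of the second, gives~\eqref{eq:conf}.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:pot}:}
\begin{proof}
Let $p_t=(1+\|x_t\|_{V_t^{-1}}^2)^{-1/2}\in(0,1]$. The rank-one update $V_{t+1}=V_t+x_tx_t^\top$ gives
\[
\det V_{t+1}=p_t^{-2}\det V_t,\qquad
\tr V_{t+1}^{-1}=\tr V_t^{-1}-p_t^2\|V_t^{-1}x_t\|_2^2 .
\]
Telescoping over $t\le T$, and using~\eqref{eq:amgm}, we get
\begin{equation}\label{eq:tele}
\sum_t\log p_t^{-2}\le dL_T,\qquad \sum_tp_t^2\|V_t^{-1}x_t\|_2^2\le\frac d\mu .
\end{equation}
By~\eqref{eq:conf} and the choice of arm,
\[
\theta_*^\top x_t^*\le U_t(x_t^*)\le U_t(x_t)\le\theta_*^\top x_t+2C_t(x_t).
\]
So $R_t\le2C_t(x_t)$, and also $R_t\le2B$. Average these bounds with weights $p_t$ and $1-p_t$, and use $\tM_t\succeq\tl I$:
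\[
R_t\le2\beta_T\,p_t\|x_t\|_{V_t^{-1}}+\frac{2\mu\ta_T}{\sqrt{\tl}}\,p_t\|V_t^{-1}x_t\|_2+2B(1-p_t).
\]
Since $1-y\le\log(1/y)$, both $p_t^2\|x_t\|^2_{V_t^{-1}}=1-p_t^2$ and $2(1-p_t)$ are at most $\log p_t^{-2}$. Sum over $t$, apply Cauchy--Schwarz to the first two terms, and use~\eqref{eq:tele}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
It remains to compare constants on the event~\eqref{eq:conf}. Write $A,D,L$ for $A_T,D_T,L_T$, and put $H=\sqrt{TdL}$ and $c=1-\sqrt\lambda$. The claim is
\[
R(T)\le(2\rho A+4\sqrt\mu B+2c\sqrt D)H .
\]
If $L\le2$, convexity gives $T/(\mu d)=e^L-1\le4L$. Then $R(T)\le2BT\le4\sqrt\mu BH$, and we are done. So assume $L>2$.

We have $\gamma_T^2\le LD$. Indeed $2D\le LD$, while $b(T)/\tl\le T/\mu$ and $\log6>1+\log2$ give
\[
g(b(T),\tl,\sigma/4)^2\le dL+2\log2+2\log(2/\sigma)\le LD .
\]
By~\eqref{eq:hyp}, $\sqrt{\mu/\tl}\le c/\sqrt2$. Also $dL\le T/\mu\le T$, so $dL\le H$. Therefore
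\begin{equation}\label{eq:rest}
2\ta_T\sqrt{\mu Td/\tl}+B\,dL\le\big(\sqrt2\,c\sqrt D+2\sqrt2\sqrt\mu B+B\big)H\le\big(\sqrt2\,c\sqrt D+4\sqrt\mu B\big)H .
\end{equation}

\emph{Case $d\ge2$.} Here $\beta_T^2\le\rho^2(A^2+2\log\frac43)$ and $A\ge2$, so $2\beta_T\le2\rho A+\log\frac43$. Since $D\ge\log72>4$ and $2c\ge2-\sqrt2$, we have
\[
\log\tfrac43<(2-\sqrt2)^2\le(2-\sqrt2)\,c\sqrt D .
\]
Lemma~\ref{lem:pot} and~\eqref{eq:rest} now give the claim.

\emph{Case $d=1$.} All contexts are $\pm1$ and have the same bonus. We may assume $R(T)>0$. Let $n\le T$ be the last round with $R_n>0$. Then $\theta_n\theta_*\le0$, so $B\le|\theta_n-\theta_*|\le C_n(1)$. Since $V_n=\mu+n-1\ge\max\{n,\sqrt{\mu n}\}$,
\[
R(T)\le2nC_n(1)\le2\beta_T\sqrt T+2\ta_T\sqrt{\mu T/\tl}.
\]
Finally, $\beta_T^2\le2\rho^2A^2\le\rho^2A^2L$, so the first term is at most $2\rho AH$. The second is bounded by~\eqref{eq:rest}.
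\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:counter}:}
\begin{proof}
Let $\theta_*=\Delta e_1$ with $\Delta>0$. The two arms have contexts $e_1$ and $y_t$, where $y_t=e_2$ unless stated otherwise. Only the first arm is offered in rounds $1,\dots,n$, and both are offered afterwards. One question is asked, in round 1, and is answered without noise. Thus $b\equiv1$ and $\|\tilde\theta_t-\theta_*\|_{\tM_t}\le\sqrt{\tl}B\le\ta_t$. By~\eqref{eq:err},
\begin{equation}\label{eq:index}
0\le U_t(x)-x^\top\theta_*-x^\top V_t^{-1}S_t-\beta_t\|x\|_{V_t^{-1}}\le\frac{2\mu\ta_t}{\sqrt{\tl}}\|V_t^{-1}x\|_2 .
\end{equation}

For (a) and (b), let $\epsilon_1,\dots,\epsilon_n$ be independent $\mathcal N(0,\rho^2)$ variables with sum $Z$, and let all later noise be zero. Put
\[
z=\Delta(\mu+n)+\sqrt{\lambda(\mu+n)}\,A_T+2\mu\ta_T/\sqrt{\tl}.
\]
Suppose that $n<t\le T$ and that $e_1$ has not been played since round $n$. Then $V_t$ is diagonal with first entry $\mu+n$, and $S_t=Ze_1$. So~\eqref{eq:index} gives $U_t(e_2)\ge0$ and $U_t(e_1)\le(Z+z)/(\mu+n)$. By induction,
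\[
Z<-z\quad\Longrightarrow\quad R(T)=\Delta(T-n).
\]

(a) Take $\Delta=1$ and $\kappa=\sqrt{\lambda(\mu+n)}+2\mu/\sqrt{\tl}$. As $n\to\infty$, $\kappa^2/n\to\lambda<\rho^2$, so we can fix $n$ with $\kappa^2<\rho^2n$. Let $\sigma=e^{-m}$ and $T=m^2$, with $m\to\infty$. Both $A_T$ and $\ta_T$ are asymptotic to $\sqrt{2m}$. Hence $z\sim\kappa\sqrt{2m}$ and
\[
\log\mathbb P(Z<-z)\sim-\frac{\kappa^2}{\rho^2n}\,m .
\]
For large $m$ this probability exceeds $\sigma$. On this event $R(T)=m^2-n$, while the right side of~\eqref{eq:printed} is $O(m^{3/2}\sqrt{\log m})$.

(b) Take $\lambda=\Delta=1/n$, $\tl=n^2$ and $T=n^3$. Then~\eqref{eq:hyp} holds for large $n$. We have $z=O(\sqrt{\log n})$, while $Z$ has variance $n$, so $\mathbb P(Z<-z)\to\frac12$. On this event $R(T)=n^2-1$, while the right side of~\eqref{eq:printed} is $O(n^{3/2}\sqrt{\log n})$.

(c) Let all noise be zero. Take $T=2n$, $h=(\log T)/T$ and $\Delta=(\log T)/(2\sqrt T)$. For $n<t\le T$, set
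\[
y_t=\big(-\sqrt{1-\phi_t^2},\ \phi_t\big),\qquad \phi_t=\sqrt{\mu h(1+h)^{t-n-1}} .
\]
For large $T$ this is a unit vector, since $\phi_t^2\le\mu h\sqrt T\le1$. Playing it costs regret between $\Delta$ and $2\Delta$.

Whatever has been played, $\|e_2\|_{V_t}^2\le\mu+\sum_{n<s<t}\phi_s^2=\phi_t^2/h$. Cauchy--Schwarz then gives $\|y_t\|_{V_t^{-1}}\ge\phi_t/\|e_2\|_{V_t}\ge\sqrt h$. Since $V_t\succeq\operatorname{diag}(n,\mu)$ and $V_t\succeq I$, we also have $\|V_t^{-1}e_1\|_2\le\|e_1\|_{V_t^{-1}}\le n^{-1/2}$. Uniformly in $n<t\le T$, we have $\beta_t\sim\sqrt{2\log T}$ and $\ta_t=O(1)$. So~\eqref{eq:index} yields
\[
U_t(y_t)-U_t(e_1)\ge\beta_t\sqrt h-2\Delta-\frac{\beta_t+O(1)}{\sqrt n}
=\big(\sqrt2-1+o(1)\big)\frac{\log T}{\sqrt T}>0 .
\]
Thus $y_t$ is played in each of the last $n$ rounds, and $R(T)\ge n\Delta=\frac14\sqrt T\log T$. The asymptotics of~\eqref{eq:printed} follow from $A_T^2\sim dL_T\sim2\log T$, $B\to0$ and $D_T=O(1)$.
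\end{proof}

\end{document}
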